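\documentclass{article}

\usepackage{amssymb,amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\pf}{\noindent Proof. }
\newcommand{\qed}{\hfill $\square$\smallskip}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\uno}{{\bf 1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Computing the Exponential of Block-Triangular Block-Toeplitz
Subgenerators with Entrywise Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bini, Dendievel, Latouche and Meini compute the exponential of a
block-triangular block-Toeplitz subgenerator with $n$ block rows in time
quasi-linear in $n$, with an error that is small in norm. We give a
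quasi-linear algorithm whose error, for every such subgenerator, is small
with respect to all exponential weights at once. If the jumps satisfy a
divisibility condition, the same algorithm, at a precision that depends on
the constants of the condition, computes every entry with a prescribed
relative error. Its cost remains quasi-linear for the Erlangian
approximation of any fixed irreducible fluid queue whose rates are nonzero
and take both signs. The proof rests on an approximate log-concavity
property of the exponential. For fixed-point data with no further
structure, a second, randomized algorithm achieves entrywise relative
accuracy in expected time $n^{3/2}$ times a polynomial in the block size,
the number of digits and $\log n$.
\end{abstract}

\section{Introduction}

This paper is about the exponential of a matrix of the form
\[
\TT(U)=\left[\begin{array}{cccc}
U_0 & U_1 & \ldots & U_{n-1}\\
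    & U_0 & \ddots & \vdots \\
    &     & \ddots & U_1 \\
0   &     &        & U_0
\end{array}\right],
\]
with $m\times m$ blocks and $n\ge2$. Throughout, $\TT(U)$ is a
subgenerator: its diagonal is negative, its other entries are nonnegative,
and $\TT(U)\uno\le0$, where $\uno$ is the vector of ones. The exponential
has the same structure, $e^{\TT(U)}=\TT(A)$, so the task is to compute the
blocks $A_0,\ldots,A_{n-1}$. Their entries are probabilities, and we want
as many correct digits in the small ones as in the large ones.

\subsection{Origin of the problem}

In the Erlangian approximation \cite{aau}, a fixed time horizon is replaced
by a sum of $n$ exponential stages. When it is applied to a Markovian fluid
queue, the first passage probabilities become entries of $e^{\TT(U)}$.
Here $m$ is small, while $n$ has to grow for the approximation to converge.

Bini, Dendievel, Latouche and Meini \cite{bdlm} compute this exponential
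with the Fast Fourier Transform (FFT). They replace $\TT(U)$ by a block
$\epsilon$-circulant matrix, or embed it in a block-circulant matrix, or sum
a Taylor series. Their main estimates \cite[Theorems 10 and 11]{bdlm},
combined with the roundoff analysis in \cite[Theorems 6 and 7]{bdlm}, show
how to obtain an approximation $\wt A$ with
\begin{equation}\label{eq:norm}
\|[A_0-\wt A_0,\ldots,A_{n-1}-\wt A_{n-1}]\|_\infty\le\delta
\end{equation}
at a cost which is linear in $n$ up to logarithmic factors. The later
algorithms for Toeplitz and quasi-Toeplitz matrices of Kressner and Luce
\cite{kl} and of Bini and Meini \cite{bm} also control the error in norm.

As is pointed out in \cite{bdlm}, such bounds give no relative accuracy in
the small entries. In the fluid queue application a fixed fraction of the
blocks are positive and exponentially small in $n$ (Section~\ref{sec:fluid}).
To get their leading digits from \eqref{eq:norm} one needs numbers of
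$\Omega(n)$ bits, and the cost becomes quadratic. The subtraction-free
methods of Xue and Ye \cite{xy13} and of Shao, Gao and Xue \cite{sgx} are
accurate in every entry. They rely on the classical product, so they too
have quadratic cost on $\TT(U)$.

For scalar sequences, it is well known that a substitution $z\to rz$
improves the accuracy of the FFT on selected coefficients; see Gr\"ubel and
Hermesmeier \cite{gh}, Bornemann \cite{bor}, and Wilson and Keich
\cite{wk}. Van der Hoeven \cite{vdh} uses many values of $r$ to multiply
polynomials in quasi-linear time with an error that is small relative to
the Newton polygon. This gives relative accuracy only for coefficients
which are known to lie close to that polygon.

\subsection{Main results}

Let $0<\delta<1$, let $U(z)=\sum_{i<n}U_iz^i$, and put
$\alpha=\max\{1,\max_a|(U_0)_{aa}|\}$. The entries of $U$ are binary
floating point numbers. We fix an integer
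\[
L\ge\log_2(2nm\alpha/\delta)
\]
which also bounds the number of bits in their mantissas and exponents.
Costs are counted in bit operations on a random access machine, so that
extra precision is paid for. The notation $\wt O$ omits powers of the
logarithm of its argument. Inequalities between matrices are entrywise.

Our first algorithm (Theorem~\ref{thm:main}) is deterministic. For every
subgenerator it computes, in $\wt O(m^3nL^2)$ operations, blocks
$0\le\wt A_i\le A_i$ such that
\begin{equation}\label{eq:tilt}
\sum_{i=0}^{n-1}r^i(A_i-\wt A_i)\le\delta\,e^{U(r)}
\qquad\hbox{for all } r>0 .
\end{equation}
The single case $r=1$ already implies \eqref{eq:norm}. The other values of
$r$ show that the error in each entry is at most $\delta$ times the best
Chernoff bound for that entry.

Suppose next that $U$ is $(q,\beta)$-divisible. Roughly speaking, this
means that every jump of the Markov chain can be rerouted through any
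intermediate state, in at most $2q$ steps and with a loss of weight at most
$\beta$; the definition is \eqref{eq:div}. Then the same algorithm gives
\begin{equation}\label{eq:rel}
(1-\delta)A_i\le\wt A_i\le A_i,\qquad i=0,\ldots,n-1,
\end{equation}
in $\wt O(m^3nL(qL+\log\beta))$ operations. For a fixed irreducible fluid
queue whose rates are nonzero and take both signs, we prove that $q=O(1)$
and $\log\beta=O(\log n)$ (Theorem~\ref{thm:fluid}). For the problem which
motivated \cite{bdlm}, the bound \eqref{eq:norm} can therefore be replaced
by \eqref{eq:rel} at the cost $\wt O(nL^2)$.

Our second algorithm (Theorem~\ref{thm:general}) needs neither divisibility
nor irreducibility. It only requires that the positive entries of $U$ be at
least $2^{-L}$, as is the case for fixed-point data. It is randomized, its
output always satisfies \eqref{eq:rel}, and its expected cost is
$n^{3/2}(mL)^{O(1)}$. We do not know whether quasi-linear cost is possible
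in this generality. All these results are complexity bounds: the working
precision is larger than the output precision, and we report no timings.

Both algorithms use scaling and squaring, with products adapted from
\cite{vdh,bc} and from \cite{cdxz,fj}, respectively. The main new
ingredients are two properties of the exponential which make these products
applicable. Under divisibility, each entry of $A_i$ is log-concave in $i$
up to an explicit factor (Theorem~\ref{thm:lc}). In general, after a
negligible perturbation, each entry is a sum of at most $m$ sequences, each
of which has few orders of magnitude or decreases slowly along a progression
of small step (Proposition~\ref{prop:classes}).

Section~\ref{sec:pre} contains entrywise bounds for the exponential, and
Section~\ref{sec:prod} the two fast products. The structural results, the
algorithms and their analysis are in Section~\ref{sec:exp}.
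Section~\ref{sec:fluid} treats fluid queues.

\section{The exponential of a subgenerator}\label{sec:pre}

We identify $\TT(U)$ with the matrix polynomial $U=U(z)$, so that products
are taken modulo $z^n$. A subscript $i$ denotes the coefficient of $z^i$,
and inequalities between polynomials hold coefficient by coefficient. Put
\[
V=U+\alpha I\ge0,\qquad G^t=e^{tV}\bmod z^n,\qquad \kappa=8nm\alpha .
\]
Then $A=e^{-\alpha}G^1$ and $\|\TT(V)\|_\infty\le\alpha$. Let $N=2^p$ be the
least power of two with $N\ge4\kappa^2/\delta$, so that $p=O(L)$, and let
\[
K=I+V/N .
\]

The indices $1,\ldots,m$ are called phases. A \emph{step} of $V$ is a triple
$(a,b,s)$ whose weight $(V_s)_{ab}$ is positive; it leads from phase $a$ to
phase $b$ and has displacement $s$. A \emph{walk} is a sequence of
consecutive steps. Its weight is the product of their weights and its
displacement is the sum of their displacements.

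Sharper bounds of the following kind are used in \cite{xy08,sgx}. Only the
logarithm of the constant matters here, and we include a short proof.

\begin{proposition}\label{prop:trunc}
For $0<t\le1$ one has $VG^t\le(\kappa/t)G^t$. Moreover,
\[
(1-\delta/8)\,G^1\le K^N\le G^1 .
\]
\end{proposition}

\pf
Let $X=t\TT(V)$, of order $\ell=nm$. The diagonal entries of $X^l$ are at
most $\alpha^l$. A path of length $k\ge\ell$ in the graph of $X$ has a
repetition among its first $\ell+1$ vertices, so
\[
X^k\le\sum_{l=1}^{\ell}\sum_{u=0}^{\ell-l}X^u\,\diag(X^l)\,X^{k-u-l}
\le\ell\sum_{l=1}^{\ell}\alpha^lX^{k-l}.
\]
Write $Xe^X=\sum_{k\ge1}Z_k$ with $Z_k=X^k/(k-1)!$. For $k>5\ell\alpha$ the
last bound gives $Z_k\le\ell\sum_{l=1}^\ell(4\ell)^{-l}Z_{k-l}$, and the
coefficients on the right add up to at most $1/3$. The terms with
$k\le5\ell\alpha$ add up to at most $5\ell\alpha e^X$. Thus
$Xe^X\le5\ell\alpha e^X+\frac13Xe^X$, which proves the first claim.

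From the Taylor series, $0\le G^{1/N}-K\le V^2G^{1/N}/(2N^2)$. These
matrices commute, and therefore
\[
0\le G^1-K^N\le\frac{V^2G^1}{2N}\le\frac{\kappa^2}{2N}G^1\le\frac\delta8G^1 .
\]
\qed

\section{Fast products of nonnegative triangular Toeplitz matrices}
\label{sec:prod}

A block product consists of $m^3$ products of scalar polynomials. In this
section $f$ and $g$ are scalar polynomials of degree less than $n$ with
nonnegative coefficients. We fix an integer $P\ge\max\{2,\log_2n\}$ and
assume that the mantissas and exponents of the coefficients have $O(P)$
bits. Results are rounded downwards and are returned with mantissas of
$P+3$ bits. We use the fact that two polynomials of degree $s$ with $B$-bit
integer coefficients can be multiplied exactly in $\wt O(sB)$ operations,
by packing them into integers and applying the FFT \cite{ss}.

\subsection{Error relative to the log-concave envelope}

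The \emph{envelope} of $f$ is the polynomial $\ol f$ with coefficients
\[
\ol f_i=\inf_{r>0}\;r^{-i}\max_{0\le j<n}r^jf_j,\qquad i=0,\ldots,n-1 .
\]
It vanishes outside the smallest interval containing the support of $f$. On
that interval, $\log\ol f$ is the least concave majorant of $\log f$.
Clearly $f\le\ol f$, and $f\le g$ implies $\ol f\le\ol g$. The envelope of a
matrix polynomial is taken entry by entry.

The next theorem is a one-sided version of the product of van der Hoeven
\cite{vdh}. The decomposition into squares in the proof is the one used by
Bringmann and Cassis \cite{bc} for near-convex min-plus convolution.

\begin{theorem}\label{thm:env}
In $\wt O(nP)$ operations one can compute $h\ge0$ such that
$0\le fg-h\le2^{-P}\,\ol f\,\ol g$ modulo $z^n$.
\end{theorem}

\pf
Assume $f,g\ne0$. Let $\phi$ and $\psi$ be the least concave majorants of
$\lfloor\log_2f_j\rfloor$ and $\lfloor\log_2g_k\rfloor$ on the intervals
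spanned by the supports. They are found by a convex hull computation, and
\[
f_j/2\le2^{\phi(j)}\le\ol f_j,\qquad g_k/2\le2^{\psi(k)}\le\ol g_k .
\]
Let $R$ be the set of integer points in the product of the two intervals.
Put $\chi(j,k)=\phi(j)+\psi(k)$ and $P'=2P+4$. Call $(j,k)\in R$
\emph{right-negligible} if
\[
\chi(j-u,k+u)>\chi(j,k)+P'
\]
for some $u>0$ with $(j-u,k+u)\in R$, and \emph{left-negligible} if this
holds for some $u<0$. The other points of $R$ are \emph{relevant}. The
negligible points contribute at most
$4n2^{-P'}(\ol f\ol g)_i\le2^{-P-2}(\ol f\ol g)_i$ to $(fg)_i$, and we omit
them.

Concavity has two consequences. First, the relevant points on each
antidiagonal form an interval, which is found by binary search. Second, if
$(j,k)$ is right-negligible, then so is every $(j',k')\in R$ with $j'\ge j$
and $k'\le k$, with the same $u$. A symmetric statement holds on the left.

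Start from a square containing $R$ whose side is a power of two smaller
than $2n$. Discard a square if it has no relevant point, accept it if all
its points are relevant, and otherwise divide it into four. For a square of
side $s$ the test costs $\wt O(sP)$. A divided square contains a relevant
point, and also a point which is outside $R$, or right-negligible, or
left-negligible. There are $O(n/s)$ squares of side $s$ of the first kind.
By the second consequence of concavity, each antidiagonal of the grid of
squares contains at most one square of each of the other two kinds. Hence
the sides of all the visited squares add up to $O(n\log n)$.

Consider an accepted square $[j_0,j_1]\times[k_0,k_1]$ of side $s\ge2$. On
its longest antidiagonal $\chi$ varies by at most $P'$. The differences
between $\phi$, $\psi$ and their chords are nonnegative, and along this
antidiagonal their sum is the difference between $\chi$ and its chord. So
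each of them is at most $P'$. The increments of the two chords differ by
$|\chi(j_1,k_0)-\chi(j_0,k_1)|\le P'$. Let $\sigma$ be the slope of the
chord of $\phi$, and choose a floating point number $r$ with
$|\log_2r+\sigma|\le1/s$. For $s=1$ take $r=1$. Then the numbers
$r^{j-j_0}2^{\phi(j)}$, $j_0\le j\le j_1$, agree within a factor $2^{O(P)}$,
and so do the numbers $r^{k-k_0}2^{\psi(k)}$, $k_0\le k\le k_1$.

We can therefore round the numbers $r^{j-j_0}f_j$ downwards to $O(P)$-bit
integer multiples of a common power of two, with errors at most
$2^{-P-6}r^{j-j_0}2^{\phi(j)}$. We do the same for $g$ and multiply the two
integer polynomials exactly, in $\wt O(sP)$ operations. After the scaling
is undone, the loss in the term $f_jg_k$ is at most $2^{-P-4}2^{\chi(j,k)}$.
The total loss in coefficient $i$ is thus at most
$2^{-P-4}(\ol f\ol g)_i$. Undoing the scaling and adding the contributions
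of the squares involves no subtraction, so $O(P)$ bits suffice for a
relative error $2^{-P-2}$. The final rounding adds a relative error of at
most $2^{-P-2}$.
\qed

\subsection{Entrywise relative error}

We say that $f$ is \emph{$(m,B)$-clustered} if the base~2 logarithms of its
nonzero coefficients can be covered by $m$ intervals of length $B$.

The proof of the next theorem follows the method of Chi, Duan, Xie and
Zhang \cite{cdxz} for monotone min-plus convolution: reduce modulo a random
prime, then list and remove the false matches. Feng and Jin \cite{fj} added
weights to that method in order to approximate the partial sums of a
convolution. We need individual coefficients, and only one of our factors
has a monotonicity property, so we give a full proof.

\begin{theorem}\label{thm:relprod}
Let $1\le d\le n$ be a given integer. Suppose that $f$ and $g$ are
$(m,Pn/d)$-clustered and that $f_{j+d}\ge2^{-P}f_j$ whenever $j+d<n$. There
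is a randomized algorithm of expected cost $\wt O(m^2P^3n^{3/2})$ whose
output $h$ always satisfies $(1-2^{-P})fg\le h\le fg$ modulo $z^n$.
\end{theorem}

\pf
If $d\ge\sqrt n$, sort the coefficients by size and split each of $f$ and
$g$ greedily into at most $m$ clusters. Up to a power of two, each cluster
is an integer polynomial with $O(P\sqrt n)$-bit coefficients. The $m^2$
exact products cost $\wt O(m^2Pn^{3/2})$. From now on let $d<\sqrt n$.

\emph{Regular sequences.} Call $x\in(\mathbb Z\cup\{\infty\})^n$
\emph{regular} if $x_{j+d}\le x_j+2$ for $j+d<n$, and its finite values are
covered by $m^2$ intervals of length $O(n/d)$. In each residue class modulo
$d$, the infinite terms of such a sequence come first. We claim that
\begin{equation}\label{eq:var}
\sum_{j<n-d,\ x_j<\infty}\min\{|x_{j+d}-x_j|,\sqrt n\}=O(m^2n).
\end{equation}
Extend each covering interval by $\sqrt n$ to the left, and let $\Phi(\xi)$
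be the length of the part of their union below $\xi$. Then
$0\le\Phi=O(m^2n/d)$. Along a residue class $\Phi(x_j)$ rises by at most $2$
at each step, so its total decrease is $O(m^2n/d)$. When $x$ falls by
$\Delta$, the value of $\Phi$ falls by at least $\min\{\Delta,\sqrt n\}$.
Summing over the $d$ classes gives \eqref{eq:var}.

\emph{Sums over exact matches.} Let $x$ and $w$ be regular, let
$y\in(\mathbb Z\cup\{\infty\})^n$ be arbitrary, and let $a_j,b_k$ be
integers. Assume that all finite values have $O(P)$ bits. We show how to
compute
\begin{equation}\label{eq:match}
S_i=\sum_{j+k=i,\ x_j+y_k=w_i<\infty}a_jb_k,\qquad i=0,\ldots,n-1,
\end{equation}
at expected cost $\wt O(m^2P^2n^{3/2})$.

Choose a prime $\pi$ uniformly in $[\sqrt n,2\sqrt n]$. There are
$\Omega(\sqrt n/\log n)$ such primes, so $\pi$ divides a given nonzero
$O(P)$-bit integer with probability $O(P\log n/\sqrt n)$. Multiply
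$\sum a_jz^j\zeta^{x_j}$ by $\sum b_kz^k\zeta^{y_k}$ modulo $\zeta^\pi-1$,
leaving out the infinite exponents. This costs $\wt O(Pn^{3/2})$ and gives
the sums \eqref{eq:match} with equality replaced by congruence modulo $\pi$.
It remains to list the pairs for which $w_{j+k}-x_j-y_k$ is a nonzero
multiple of $\pi$, and to subtract their contributions exactly.

Fix $k$ with $y_k<\infty$. In each residue class, the indices $j<n-k$ for
which $x_j$ and $w_{j+k}$ are finite form a progression $J$ of step $d$. On
$J$, the values $w_{j+k}-x_j-y_k$ lie in the interval
\[
\Big[\min_{j\in J}w_{j+k}-\max_{j\in J}x_j-y_k,\quad
\max_{j\in J}w_{j+k}-\min_{j\in J}x_j-y_k\Big],
\]
whose length we call $\lambda(J)$. The endpoints are read from precomputed
tables of minima and maxima over progressions whose lengths are powers of
two. If the interval contains no nonzero multiple of $\pi$, discard $J$.
Otherwise report $J$ if it is a single index, and if not, halve it and
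continue with both halves. This lists exactly the required pairs.

Neither the complete halving trees nor the intervals depend on $\pi$. A
node $J$ escapes being discarded with probability at most
\[
O(P\log n)\,\min\{\lambda(J)+1,\sqrt n\}/\sqrt n .
\]
The nodes of a given depth are disjoint. By \eqref{eq:var} for $x$ and for
$w$, their values of $\min\{\lambda(J)+1,\sqrt n\}$ add up to $O(m^2n)$. The
expected number of visited nodes is therefore $d+O(m^2P\sqrt n\log^2n)$ for
each $k$, which gives the stated cost.

\emph{The product.} Scale $f$ and $g$ by powers of two so that their
coefficients are at most $1$. Put $x_j=\lfloor-P^{-1}\log_2f_j\rfloor$ and
$y_k=\lfloor-P^{-1}\log_2g_k\rfloor$, with the value $\infty$ at zero
coefficients. For $l\ge0$ let
\[
x^{(l)}=\lfloor x/2^l\rfloor,\qquad y^{(l)}=\lfloor y/2^l\rfloor,\qquad
w^{(l)}_i=\min_{j+k=i}\big(x^{(l)}_j+y^{(l)}_k\big).
\]
The hypothesis on $f$ gives $x^{(l)}_{j+d}\le x^{(l)}_j+1$, and hence
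$w^{(l)}_{i+d}\le w^{(l)}_i+1$. As $f$ and $g$ are clustered, the sequences
$x^{(l)}$, $w^{(l)}+c$ and $2w^{(l)}+c$ are regular for every integer $c$.

For some $l=O(P)$ all finite terms of $x^{(l)}$ and $y^{(l)}$ vanish, and
$w^{(l)}$ is found by convolving the indicators of the supports. At finite
terms, $w^{(l)}_i=2w^{(l+1)}_i+c$ with $c\in\{0,1,2\}$. The right $c$ is the
least one for which the sum \eqref{eq:match}, formed with $x^{(l)}$,
$y^{(l)}$, $2w^{(l+1)}+c$ and unit weights, is nonzero. Thus $O(P)$
evaluations of \eqref{eq:match} give $w=w^{(0)}$.

Up to a common power of two, the numbers $2^{Px_j}f_j$ and $2^{Py_k}g_k$
are $O(P)$-bit integers. Five more evaluations, with these weights, give
the sum of the terms $f_jg_k$ with $j+k=i$ and $x_j+y_k\le w_i+4$. The
other terms add up to at most $n2^{-P(w_i+5)}$, whereas
$(fg)_i\ge2^{-P(w_i+2)}$. Omitting them causes a relative error of at most
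$2^{-2P}$, which leaves room for the final rounding. If $w_i=\infty$, then
$(fg)_i=0$.
\qed

\section{The exponential of a block-triangular block-Toeplitz matrix}
\label{sec:exp}

\subsection{Approximate log-concavity}

The decay estimate \cite[Theorem 9]{bdlm} bounds the blocks $A_i$ from
above. Relative accuracy calls for a lower bound, and by
Theorem~\ref{thm:env} it should be a lower bound in terms of the envelope.
Some hypothesis is needed: if $m=1$ and $U(z)=z^2-1$, all odd coefficients
of the exponential vanish.

Let $q\ge1$ be an integer, let $\beta\ge1$, and put $E=(I+V)^q$. We say that
$U$ is \emph{$(q,\beta)$-divisible} if
\begin{equation}\label{eq:div}
(U_s)_{cc'}\le\beta\,(E_{s'})_{cv}\,(E_{s-s'})_{vc'}
\end{equation}
for all phases $c,c',v$ and all $1\le s'\le s<n$.

For $m=1$, the sequence $A_i$ is proportional to the first $n$ terms of a
compound Poisson distribution. Conditions for its exact log-concavity are
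given by Hansen \cite{han}; see also \cite{jkm}. The next theorem is an
approximate version for blocks. Its proof exchanges parts of two
trajectories, in the spirit of Karlin and McGregor \cite{km}.

\begin{theorem}\label{thm:lc}
Let $U$ be $(q,\beta)$-divisible, let $0<t\le1$, and put
$C_t=\beta(1+\kappa/t)^{2q}$. For all phases $a,b$, the numbers
$g_i=(G^t_i)_{ab}$ satisfy
\begin{equation}\label{eq:pf}
g_jg_k\le C_t\,g_i\,g_{j+k-i},\qquad 0\le j<i\le k<n .
\end{equation}
Consequently, $G^t\le\ol{G^t}\le C_tG^t$.
\end{theorem}

\pf
A \emph{trajectory} is a walk from $a$ to $b$ with any number $l$ of steps,
together with times $0<\tau_1<\cdots<\tau_l<t$ for these steps. We measure
trajectories by the weight of the walk times Lebesgue measure on the times.
The simplex of times has volume $t^l/l!$, so the trajectories of
displacement $i$ have total mass $g_i$.

The pairs $(\omega,\omega')$ of trajectories with displacements $k$ and $j$,
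respectively, have mass $g_kg_j$. Outside a null set, $\omega$ and $\omega'$
have no time in common. Let $Z(\tau)$ be the displacement of $\omega$ during
$[0,\tau]$ plus that of $\omega'$ during $(\tau,t]$. Then $Z(0)=j<i$ and
$Z(t)=k\ge i$, and $Z$ can increase only at the steps of $\omega$. Hence
$\omega$ has a step $(c,c',s)$, at some time $\tau$, such that
\begin{equation}\label{eq:cross}
x+y<i\le x+y+s .
\end{equation}
Here $x$ is the displacement of $\omega$ before $\tau$, and $y$ is that of
$\omega'$ after $\tau$. Let $v$ be the phase of $\omega'$ at time $\tau$.
Counting each pair once for every such step, and cutting both trajectories
at $\tau$, we get
\[
g_kg_j\le\int_0^t\sum
(G^\tau_x)_{ac}(U_s)_{cc'}(G^{t-\tau}_{k-x-s})_{c'b}\,
(G^\tau_{j-y})_{av}(G^{t-\tau}_y)_{vb}\,d\tau .
\]
The sum is over $c,c',v$ and over the nonnegative $x,y,s$ which satisfy
\eqref{eq:cross}, $x+s\le k$ and $y\le j$.

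Apply \eqref{eq:div} with $s'=i-x-y$, which lies between $1$ and $s$. The
summand is at most $\beta$ times
\[
\Big[(G^\tau_x)_{ac}(E_{s'})_{cv}(G^{t-\tau}_y)_{vb}\Big]
\Big[(G^\tau_{j-y})_{av}(E_{s-s'})_{vc'}(G^{t-\tau}_{k-x-s})_{c'b}\Big].
\]
Both brackets are terms in the expansion of the $(a,b)$ entry of
$G^\tau EG^{t-\tau}=EG^t$. The first belongs to the coefficient of $z^i$,
and the second to that of $z^{j+k-i}$. Different values of $(c,c',v,x,y,s)$
give different pairs of terms. Therefore
\[
g_kg_j\le\beta t\,\big((EG^t)_i\big)_{ab}\,\big((EG^t)_{j+k-i}\big)_{ab}.
\]
By Proposition~\ref{prop:trunc}, $EG^t\le(1+\kappa/t)^qG^t$, and
\eqref{eq:pf} follows.

If $\ol g_i>g_i$, then $i$ lies strictly between two consecutive vertices
$j$ and $k$ of the concave majorant of $\log g$. There is an $r>0$ for which
\[
r^jg_j=r^kg_k=r^i\ol g_i=\max_l r^lg_l=:\mu>0 .
\]
Multiplying \eqref{eq:pf} by $r^{j+k}$ gives $\mu^2\le C_t\,r^ig_i\,\mu$,
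that is, $\ol g_i\le C_tg_i$.
\qed

The following sufficient condition is easy to check.

\begin{proposition}\label{prop:crit}
Let $B\ge1$. Suppose that the off-diagonal entries of $U_0$ which are at
least $2^{-B}$ define a strongly connected graph on the phases. Suppose also
that there are nonnegative numbers $\theta_0=1,\theta_1,\ldots,\theta_{n-1}$
with $\theta_{s+s'}\le\theta_s\theta_{s'}$ for $s+s'<n$ and
\[
2^{-B}\theta_s\le\max_{a,b}(U_s)_{ab}\le2^B\theta_s,\qquad s=1,\ldots,n-1 .
\]
Then $U$ is $(2m-1,2^{4mB})$-divisible.
\end{proposition}

\pf
All entries of $(I+V_0)^{m-1}$ are at least $2^{-(m-1)B}$. With $q=2m-1$ we
have $E_s\ge(I+V_0)^{m-1}(I+V)_s(I+V_0)^{m-1}$. Hence all entries of $E_s$
are at least $2^{-(2m-1)B}\theta_s$, also for $s=0$. Now \eqref{eq:div}
follows from $(U_s)_{cc'}\le2^B\theta_{s'}\theta_{s-s'}$.
\qed

One may take $\theta_s=\rho^s$, $\theta_s=1/s!$ or $\theta_s=2^{-s^2}$.
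Banded matrices with no zero block inside the band are covered by the
indicator of an interval $[0,k]$. Factors polynomial in $s$ add only
$O(\log n)$ to $B$.

\subsection{Method based on envelopes}

Algorithm~\ref{alg:env} computes $K^N$ by repeated squaring. The parameter
$C$ only affects the working precision.

\begin{algorithm}
\caption{Exponential by envelope products}\label{alg:env}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The blocks $U_0,\ldots,U_{n-1}$, a tolerance $\delta$, a number $C\ge1$}
\Output{Approximations $\wt A_0,\ldots,\wt A_{n-1}$}
\BlankLine
Set $P=L+\lceil\log_2(6NC^2)\rceil$

Set $Y=K$, rounded downwards with relative error at most $2^{-P}$

Repeat $p$ times: replace $Y$ by $Y^2$, using Theorem~\ref{thm:env} for the
$m^3$ scalar products, and rounding their sums downwards with relative error
at most $2^{-P}$

Set $\wt A=e^{-\alpha}Y$, rounded downwards with relative error at most
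$\delta/8$
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\TT(U)$ be a subgenerator and let $0<\delta<1$. The output of
Algorithm~\ref{alg:env} satisfies $0\le\wt A\le A$.
\begin{enumerate}
\item[(i)] With $C=n$, the cost is $\wt O(m^3nL^2)$ bit operations, and
\[
\sum_{i=0}^{n-1}r^i(A_i-\wt A_i)\le\delta\,e^{U(r)}\qquad\hbox{for all } r>0 .
\]
\item[(ii)] If $U$ is $(q,\beta)$-divisible and $C=\beta(1+\kappa N)^{2q}$,
the cost is $\wt O(m^3nL(qL+\log\beta))$ bit operations, and
\[
(1-\delta)A_i\le\wt A_i\le A_i,\qquad i=0,\ldots,n-1 .
\]
\end{enumerate}
\end{theorem}

\pf
Let $Y^{(j)}$ be the value of $Y$ after $j$ squarings. Put $t_j=2^j/N$ and
$\Delta^{(j)}=K^{2^j}-Y^{(j)}$. All errors are one-sided, so
$0\le Y^{(j)}\le K^{2^j}\le G^{t_j}$, and in particular $0\le\wt A\le A$.
We have $\Delta^{(0)}\le2^{-P}G^{t_0}$, and Theorem~\ref{thm:env} gives
\begin{equation}\label{eq:rec}
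\Delta^{(j+1)}\le G^{t_j}\Delta^{(j)}+\Delta^{(j)}G^{t_j}
+2^{1-P}\big(\ol{G^{t_j}}\big)^2 .
\end{equation}
Define $\epsilon_0=2^{-P}$ and $\epsilon_{j+1}=2\epsilon_j+2^{1-P}C^2$. Then
$\epsilon_p\le3NC^22^{-P}\le\delta/2$. By Proposition~\ref{prop:trunc} and
the last line of the algorithm,
\begin{equation}\label{eq:last}
A-\wt A\le\tfrac\delta4A+e^{-\alpha}\Delta^{(p)} .
\end{equation}

In case (ii), Theorem~\ref{thm:lc} gives $\ol{G^{t_j}}\le CG^{t_j}$, because
$t_j\ge1/N$. Induction on \eqref{eq:rec} yields
$\Delta^{(j)}\le\epsilon_jG^{t_j}$, and the bound follows from
\eqref{eq:last}.

In case (i), fix $r>0$ and evaluate at $z=r$. Truncating a nonnegative
series can only decrease its value, so $G^t(r)\le e^{tV(r)}$. By the
definition of the envelope, each of the $n$ terms of $\ol{G^t}(r)$ is at most
$G^t(r)$. Thus $\ol{G^t}(r)\le Ce^{tV(r)}$. Induction on \eqref{eq:rec} now
yields $\Delta^{(j)}(r)\le\epsilon_je^{t_jV(r)}$. The bound follows from
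\eqref{eq:last} and $A(r)\le e^{U(r)}$.

Each squaring lengthens the exponents by $O(1)$ bits, so they have $O(P)$
bits throughout. There are $pm^3$ products of cost $\wt O(nP)$, where
$P=O(L)$ in case (i) and $P=O(qL+\log\beta)$ in case (ii). The scalar
$e^{-\alpha}$ is obtained by scaling and squaring in $\wt O(L^2)$ operations.
\qed

\begin{remark}\rm
Since $e^{U(1)}$ is substochastic, part (i) with $r=1$ gives
\eqref{eq:norm}. If $U(z)$ has degree $k$ and $\sigma>1$, then
$V(\sigma)\uno\le\alpha\sigma^k\uno$, and part (i) gives
\[
(A_i-\wt A_i)\uno\le\delta\,e^{\alpha(\sigma^k-1)}\sigma^{-i}\uno .
\]
So the computed error, roundoff included, obeys a decay bound of the form
proved for $A_i$ in \cite[Theorem 9]{bdlm}, multiplied by $\delta$.
\end{remark}

\subsection{Method based on shortest cycles}

Without divisibility the entries of $A_i$ may lie far below their envelopes.
In this subsection we assume only that the positive entries of $U$ are at
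least $2^{-L}$. A walk which meets a cycle of small displacement can be
prolonged along that cycle, while a walk which meets no such cycle has few
steps of positive displacement. A similar separation of small and large
steps is used for the change-making problem \cite{ch}.

For a phase $a$, let $d_a$ be the least positive displacement of a closed
walk at $a$. Put $d_a=n$ if there is no such walk of displacement less than
$n$. If $d_a<n$, the minimum is attained by a walk made of a simple path, a
step of positive displacement, and another simple path. So the numbers $d_a$
are found by a shortest path computation on the phases. This walk has fewer
than $2m$ steps, each of weight at least $2^{-L}$. Hence, modulo $z^n$,
\[
D:=\diag(z^{d_1},\ldots,z^{d_m})\le\Gamma:=2^{2mL}(I+V)^{2m}.
\]
By Proposition~\ref{prop:trunc}, $\Gamma G^1\le\gamma G^1$ with
$\gamma=2^{2mL}(1+\kappa)^{2m}$. Let $\eta$ be the largest power of two with
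$\eta\gamma\le\delta/(16N)$, so that $\log(1/\eta)=O(mL)$. We replace $K$ by
\[
W=(I-\eta D)^{-1}K(I-\eta D)^{-1}.
\]
Since $\Gamma$ commutes with $K$, we have
\[
K^N\le W^N\le\Big(\sum_{l\ge0}\eta^l\Gamma^l\Big)^{2N}G^1
\le(1-\eta\gamma)^{-2N}G^1 .
\]
The series converges because $\Gamma^l\le\gamma^lG^1$. It follows that
\begin{equation}\label{eq:W}
(1-\delta/8)\,G^1\le W^N\le(1-\delta/8)^{-1}G^1 .
\end{equation}

Each entry of $W^M$ is a sum of products
$W_{a_0a_1}(z)\cdots W_{a_{M-1}a_M}(z)$. For $d\in\{d_1,\ldots,d_m\}$, let
$F^{M,d}$ be the matrix polynomial which collects the products with
$\min_{0\le l\le M}d_{a_l}=d$. Then
\begin{equation}\label{eq:double}
W^M=\sum_dF^{M,d},\qquad
F^{2M,d}=\sum_{\min\{d',d''\}=d}F^{M,d'}F^{M,d''} .
\end{equation}

\begin{proposition}\label{prop:classes}
Assume that the positive entries of $U$ are at least $2^{-L}$, and let
$1\le M\le N$. Every entry $f$ of $F^{M,d}$ satisfies $f_{j+d}\ge\eta f_j$
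for $j+d<n$, and is $(m,O(m^3Ln/d))$-clustered.
\end{proposition}

\pf
Every product collected in $f$ is $(1-\eta z^d)^{-1}$ times a nonnegative
polynomial. This proves the first claim.

By a \emph{component} we mean a strongly connected component of the graph
of $W_0=K_0$. The number $d_a$ is constant on each component. Let $X$ be the
diagonal block of $K_0$ for a component, and let $\rho(X)\in[1,2]$ be its
spectral radius. The matrix $X\ge I$ is irreducible and its positive entries
are at least $2^{-L}/N$. So all entries of $X^m$ are at least $2^{-O(mL)}$.
The diagonal entries of $X^lX^m$ are at most $\rho(X)^{l+m}$, and for
$l\ge2m$ some entry of $X^{l-2m}$ is at least $\rho(X)^{l-2m}/m$. Hence, for
all $a,b$ in the component,
\begin{equation}\label{eq:perron}
\begin{split}
(X^l)_{ab}&\le2^{O(mL)}\rho(X)^l\quad\ \ \hbox{for } l\ge0,\\
(X^l)_{ab}&\ge2^{-O(mL)}\rho(X)^l\quad\hbox{for } l\ge2m .
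\end{split}
\end{equation}

The coefficient $f_j$ is a sum of weights of walks of $W$. These walks have
$M$ steps and displacement $j<n$, and they visit only phases with
$d_a\ge d$. Call a step \emph{positive} if its displacement is positive.
Take $m$ successive positive steps of such a walk. Among their $m$ initial
phases and the final phase of the last one, two coincide. They bound a closed
walk of positive displacement. Each step of $W$ can be replaced by a walk of
$V$, possibly empty, with the same ends and the same displacement. So this
closed walk has displacement at least $d$. Splitting the positive steps into
groups of $m$, we see that their number $k$ is at most $2mn/d$.

Call a step \emph{special} if it is positive or joins two different
components. A walk of displacement zero changes component at most $m-1$
times. So the special steps cut the walk into at most
$m(k+1)\le T:=3m^2n/d$ \emph{stretches}, possibly empty, each inside one
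component. There are fewer than $T$ special steps. Their list determines the
displacement, the ends of the stretches and the visited components, and hence
also $\min_ld_{a_l}$.

A step of displacement $s$ in our walks has weight between
$2^{-L}N^{-1}\eta^{s/d}$ and $8$. The product of the weights of the special
steps thus lies between $2^{-O(TL)}$ and $2^{O(T)}$. There are at most
$Nnm^2$ choices for each special step and its position, and so $2^{O(TL)}$
choices in all.

Suppose that $f_j>0$. Let $\rho$ be the largest spectral radius of a
component visited by a walk which contributes to $f_j$. Applying the upper
bound in \eqref{eq:perron} to every stretch, we get
$f_j\le2^{O(mTL)}\rho^M$.

For a lower bound, take a contributing walk which visits a component of
radius $\rho$. If $M\le(2m+1)T$, the weight of this walk is at least
$2^{-O(mTL)}$, while $\rho^M\le2^{O(mT)}$. Otherwise keep its special steps,
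give $2m$ steps to every stretch, and give all remaining steps to one stretch
in the component of radius $\rho$. All walks so obtained contribute to $f_j$,
and the lower bound in \eqref{eq:perron} applies to every stretch. In both
cases $f_j\ge2^{-O(mTL)}\rho^M$.

Thus $|\log_2f_j-M\log_2\rho|=O(m^3Ln/d)$, and $\rho$ takes at most $m$
values.
\qed

These are the hypotheses of Theorem~\ref{thm:relprod}, and we obtain
Algorithm~\ref{alg:cyc}.

\begin{algorithm}
\caption{Exponential by splitting according to shortest cycles}\label{alg:cyc}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The blocks $U_0,\ldots,U_{n-1}$, with positive entries at least
$2^{-L}$, and a tolerance $\delta$}
\Output{Approximations $\wt A_0,\ldots,\wt A_{n-1}$}
\BlankLine
Compute $d_1,\ldots,d_m$ and $\eta$, and let $P$ be a sufficiently large
constant multiple of $m^3L$

Compute $W$, rounded downwards with relative error at most $2^{-P}$, and
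split it into the matrices $F^{1,d}$

For $M=1,2,4,\ldots,N/2$, compute all $F^{2M,d}$ from \eqref{eq:double}. Use
Theorem~\ref{thm:relprod} for the scalar products, with $f$ taken from a
factor of index $d$, and round the sums downwards with relative error at most
$2^{-P}$

Set $\wt A=(1-\delta/8)e^{-\alpha}\sum_dF^{N,d}$, rounded downwards with
relative error at most $\delta/8$
\end{algorithm}

\begin{theorem}\label{thm:general}
Let $\TT(U)$ be a subgenerator whose positive entries are at least $2^{-L}$,
and let $0<\delta<1$. The output of Algorithm~\ref{alg:cyc} always satisfies
$(1-\delta)A\le\wt A\le A$. The expected number of bit operations is
$n^{3/2}(mL)^{O(1)}$.
\end{theorem}

\pf
Multiplication by $(1-\eta z^d)^{-1}$ is the subtraction-free recurrence
$h_j=f_j+\eta h_{j-d}$. So the second line costs $\wt O(m^2nP)$.

We claim that after $j$ doublings the computed matrices are lower bounds for
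the exact ones, with relative error at most $\epsilon_j$, where
$\epsilon_0=2^{-P}$ and $\epsilon_{j+1}=2\epsilon_j+2^{1-P}$. Note that
$\epsilon_j\le3N2^{-P}\le\delta/8$ for $j\le p$. If the claim holds for $j$,
the computed coefficients are within a factor two of the exact ones. By
Proposition~\ref{prop:classes} and the choice of $P$, a computed factor $f$
of index $d$ satisfies $f_{i+d}\ge2^{-P}f_i$, and every factor of index at
least $d$ is $(m,Pn/d)$-clustered. Theorem~\ref{thm:relprod} applies and
gives the claim for $j+1$.

By \eqref{eq:W}, we conclude that $(1-\delta/8)^4A\le\wt A\le A$. There are
at most $pm^5$ scalar products, each of expected cost
$\wt O(m^2P^3n^{3/2})$.
\qed

\begin{remark}\rm
There is an obstacle to dropping the lower bound on the positive entries.
Let $x_j,y_j$, $0\le j<n$, be positive integers bounded by a power of $n$.
Put $B=\lceil\log_2(4n)\rceil$, $f_j=2^{-Bx_j}$, $g_j=2^{-By_j}$ and
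\[
U(z)=\begin{bmatrix}-1&f(z)&0\\0&-1&g(z)\\0&0&-1\end{bmatrix}.
\]
This is a subgenerator whose entries have $O(\log n)$ bits in floating point.
The $(1,3)$ entry of its exponential is $fg/(2e)$. An approximation
satisfying \eqref{eq:rel} with $\delta=1/2$ determines
$\min_{j+k=i}(x_j+y_k)$ for every $i<n$; this is the usual encoding of
min-plus convolution, recalled in \cite{fj}. Theorem~\ref{thm:general}
without its hypothesis would therefore solve that problem in time
$\wt O(n^{3/2})$, whereas the best exponent we know of is very close to $2$;
see \cite{hms}.
\end{remark}

\section{Application to fluid queues}\label{sec:fluid}

Consider a fluid queue whose phase $\varphi(t)$ has an irreducible generator
$Q$, and whose level moves at the rate $c_a\ne0$ in phase $a$. Let $\scal_+$
and $\scal_-$ be the sets of phases with positive and negative rate, both
nonempty, and let $|C_-|=\diag(|c_a|)_{a\in\scal_-}$. Let $\tau$ be the time
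of first return to the initial level. Fix a level $x>0$ and a horizon $t_0$,
and put $\nu=n/t_0$. For the Erlangian approximation with $n$ stages, the
matrix whose exponential is required in \cite[Section 1.1]{bdlm} is $\TT(U)$
with $m=|\scal_-|$ and
\begin{equation}\label{eq:fluid}
U(z)=x\,|C_-|^{-1}\Big(Q_{--}-\nu(1-z)I+Q_{-+}\sum_{s=0}^{n-1}\Psi_sz^s\Big).
\end{equation}
Here $\Psi_s$ contains the probabilities of return after exactly $s$ stages:
for $a\in\scal_+$ and $b\in\scal_-$,
\[
(\Psi_s)_{ab}=\mathbb E\Big[e^{-\nu\tau}\frac{(\nu\tau)^s}{s!}\,;\
\tau<\infty,\ \varphi(\tau)=b\ \Big|\ \varphi(0)=a\Big].
\]

\begin{theorem}\label{thm:fluid}
Fix an irreducible generator $Q$, nonzero rates of both signs, and $x,t_0>0$.
Let $\TT(U)$ be given by \eqref{eq:fluid}, or be any subgenerator of the same
block structure whose entries agree with these within a factor two. Then $U$
is $(2m-1,n^{O(1)})$-divisible. Consequently, for such floating point data,
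Algorithm~\ref{alg:env} computes every entry of $e^{\TT(U)}$ with relative
error at most $\delta$ in $\wt O(nL^2)$ bit operations. The implied
constants depend only on $Q$, the rates, $x$ and $t_0$.
\end{theorem}

\pf
All entries of $U$ are $O(n)$. Let $a_1,\ldots,a_l,b$ be a simple path in the
graph of $Q$, with $a_1,\ldots,a_l\in\scal_+$ and $b\in\scal_-$. Consider the
event that the phase follows this path with holding times $h_1,\ldots,h_l$,
and then stays in $b$ until the return. On this event
\[
\tau=\sum_{i=1}^l\big(1+c_{a_i}/|c_b|\big)h_i .
\]
Its density with respect to $(h_1,\ldots,h_l)$ is bounded below by a positive
constant as long as $\tau\le t_0$. For $0\le s<n$, the region
$s\le\nu\tau\le s+1$ has volume $\Omega(n^{-l})$. On this region
$\tau\le t_0$, and $e^{-\nu\tau}(\nu\tau)^s/s!=\Omega(n^{-1/2})$ by
Stirling's formula. Hence $(\Psi_s)_{a_1b}=\Omega(n^{-l-1/2})$, uniformly in
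$s<n$.

It follows that $(Q_{-+}\Psi_s)_{ab}\ge n^{-O(1)}$ for all $s<n$, whenever
$a,b\in\scal_-$ are joined by a path whose interior is nonempty and lies in
$\scal_+$. Since $Q$ is irreducible, there is at least one such pair,
possibly with $a=b$. Moreover, these pairs and the positive entries of
$Q_{--}$ together define a strongly connected graph on $\scal_-$. So
Proposition~\ref{prop:crit} applies with $\theta_s=1$ and $B=O(\log n)$. The
cost follows from Theorem~\ref{thm:main}(ii).
\qed

We end by comparing this with the bound in norm. The proof shows that all
entries of all the blocks $A_i$ are positive. Put
$\xi=x/(t_0\max_{a\in\scal_-}|c_a|)$. From \eqref{eq:fluid} we get
$U(1/2)\uno\le-(\xi n/2)\uno$, and therefore
\[
A_i\uno\le2^i\,e^{U(1/2)}\uno\le(2/e)^{\xi n/2}\,\uno
\qquad\hbox{for } i\le\min\{\xi n/2,\,n-1\}.
\]
For these blocks, \eqref{eq:norm} guarantees no correct digit unless $\delta$
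is exponentially small in $n$, which leads to a cost of order at least $n^2$.
For data of $O(\log n)$ bits, Theorem~\ref{thm:fluid} gives any fixed number
of correct digits in all of them in $\wt O(n)$ bit operations.

\end{document}
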